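# The Limits of Filtering for Privacy Audit in One Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a one-run privacy audit can gain by releasing only the $r$ highest-scoring of its $n$ guesses. Xiang et al. calibrate this filter by order statistics, under an assumption on the error bits. We first show that the assumption is insufficient. For every $\mu>0$ and every fixed fraction $r/n\in(0,1)$, there are $\mu$-GDP mechanisms with i.i.d. errors on which the false-alarm probability is arbitrarily close to one for large $n$. We then prove a lower bound for all audits that are valid under the assumption. For a symmetric $f$-DP claim that does not imply pure DP, none has more asymptotic power against smooth symmetric alternatives at distance $n^{-1/2}$ than the binomial test with $r=n$, provided the alternative does not raise the error rate to first order. Finally, when the canaries pass through independent channels, we determine the optimal local power against the Gaussian mechanism. No fixed fraction $r/n$ attains it. Nonnegative combinations of several filters approach it and are valid for every $n$.

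**Index Terms:** Privacy Audit, Lower Bounds, Order Statistics, Differential Privacy

## 1. Introduction

Differential privacy (DP) [1] limits what an algorithm's output reveals about any one record. A privacy proof may contain a mistake, and an implementation may depart from the analyzed algorithm. Privacy audits look for such failures by attacking the algorithm and testing whether the attack succeeds more often than the claim permits [2].

Running a training algorithm thousands of times is expensive. Steinke et al. [3] therefore hide $n$ independent bits in a single run, each controlling one test record, or *canary*. The auditor guesses the bits and keeps the $r$ most confident guesses. Their analysis and its $f$-DP refinement [4] allow arbitrary dependence between guesses, but leave a gap on the Gaussian mechanism.

Xiang, Wang, Xiao, Tian and Wang [5] close this gap in experiments. They compare the number of released errors with its distribution under $n$ independent channels. The revised version of their paper observes that an all-or-nothing mechanism defeats this comparison. It excludes that mechanism by assuming that no guess beats the optimal error rate, even given the other error bits. It also reports that the bound improves monotonically with $r$.

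**Contribution.** We determine how far this method can be improved, with $n$ uniform bits and one canary per bit.

*<u>When filtering is valid</u>.* We construct Gaussian DP mechanisms that satisfy the assumption with equality and give each canary exactly the Gaussian channel. For any fixed $r/n\in(0,1)$, they can make the audit reject the true claim with limiting probability as close to one as desired (Theorem 1). This disproves Theorems 1 and 2 of [5] under their stated assumption. For every nontrivial symmetric $f$ and $r/n\to\rho>0$, apart from two boundary cases, we decide whether the worst-case false-alarm probability respects its nominal level in the limit or tends to one (Theorem 2).

*<u>A lower bound under the assumption</u>.* Recalibration cannot recover the gain. For claims that do not imply pure DP, counting all errors is locally optimal among all valid tests, including tests that use every score (Theorem 3). The alternatives here are smooth symmetric perturbations that do not raise the error rate to first order. For Gaussian DP, the bound holds even if the auditor may assume that the errors are exactly i.i.d.

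*<u>The optimum for independent channels</u>.* If the channels themselves are independent, filtering is valid. For the Gaussian mechanism we find the best possible local efficiency and approach it with weighted order statistics (Theorem 4). Every single filter falls short, and the best single filter has $0<r/n<1$. The trade-off over $r$ therefore persists.

## 2. Preliminaries

### 2.1. Differential Privacy (DP)

Inputs are vectors $b\in\{-1,1\}^n$, adjacent when they differ in one coordinate. The trade-off function $T_{P,Q}(x)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $x$.

**Definition 1** ($f$-DP [6]). A mechanism $\mathcal M$ is $f$-DP if $T_{\mathcal M(b),\mathcal M(b')}\ge f$ for all adjacent $b,b'$. It is $\mu$-GDP if this holds with $f=G_\mu:=T_{\mathcal N(0,1),\mathcal N(\mu,1)}$.

Throughout, $f$ is symmetric, meaning $f=f^{-1}$. Its privacy profile and optimal error rate are
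$$\delta_f(\varepsilon)=\sup_x\{1-f(x)-e^\varepsilon x\},\qquad p=\min_x\frac{x+f(x)}2 .$$
We assume $0<p<1/2$.

**Fact 1** ([6]). A mechanism is $f$-DP if and only if it is $(\varepsilon,\delta_f(\varepsilon))$-DP for all $\varepsilon\ge0$. If $T_{P',Q'}\ge T_{P,Q}$, one randomized map sends $P$ to $P'$ and $Q$ to $Q'$ (Blackwell's theorem).

### 2.2. Privacy Audit

An audit draws $B$ uniformly, obtains $Y=\mathcal M(B)$, and applies a possibly randomized test to $(B,Y)$. Fix $\alpha\in(0,1)$. The audit is *valid* on a class of mechanisms if it rejects each member with probability at most $\alpha$. It is *asymptotically valid* if the supremum of that probability has limsup at most $\alpha$ as $n\to\infty$.

Write $\varphi,\Phi$ for the standard normal density and c.d.f., and $z=\Phi^{-1}(1-\alpha)$. A path of laws $(\nu_t)_{t\ge0}$ with $\nu_0=\nu$ has *tangent* $g$ if
$$\int\Big(\frac{\sqrt{d\nu_t}-\sqrt{d\nu}}t-\frac g2\sqrt{d\nu}\Big)^2\to0\quad\text{as }t\downarrow0 .$$
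Tangents have mean zero. Norms, inner products and unmarked expectations refer to $\nu$.

**Fact 2** ([7, Example 6.7, Theorem 7.2, Lemma 25.14]). Let $(\nu_t)$ have tangent $g$, and let $\sqrt n\,t_n\to\theta\in[0,\infty)$.

(a) Let $\psi\in L^2(\nu)$. A statistic that equals $n^{-1/2}\sum_i(\psi(X_i)-\mathbb E\psi)+o_P(1)$ under $\nu^n$ converges in law to $\mathcal N(\theta\langle\psi,g\rangle,\operatorname{Var}\psi)$ under $\nu_{t_n}^n$.

(b) Let $(\sigma_t)$ be another path from $\nu$, with tangent $w$. Tests of asymptotic level $\alpha$ under $\sigma_{t_n}^n$ have limsup power at most $\Phi(\theta\|g-w\|-z)$ under $\nu_{t_n}^n$.

Part (a) is Le Cam's third lemma. Part (b) follows from (a) and the Neyman–Pearson lemma, because the log-likelihood ratio is $\theta n^{-1/2}\sum_i(g-w)(X_i)$ plus a constant and $o_P(1)$.

Put $m=\mu/2$. The Gaussian mechanism $Y=mb+\mathcal N(0,I_n)$ is exactly $\mu$-GDP.

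**Definition 2** (Efficiency). An audit of $\mu$-GDP has efficiency $J$ if, for every $\theta>0$, its power against the Gaussian mechanism with parameter $\mu+2\theta/\sqrt n$ tends to $\Phi(\theta\sqrt J-z)$. It has efficiency *at most* $J$ if the limsup of its power is at most this value.

The number of canaries needed to detect a small violation is proportional to $1/J$. The tangent of these alternatives is $g(x)=x-m$.

## 3. Related Work

The audits of Steinke et al. [3] and Mahloujifar et al. [4] need no assumption on dependence, and our examples do not affect them. Xiang, Wang and Wang [8] obtain tight audits by counting all errors under independence. The test with $r=n$ is the exact binomial form of that idea. Keinan et al. [9] characterize when one-run audits of pure DP are tight.

Both [5] and [9] discuss all-or-nothing mechanisms. We also use a random choice shared by the whole run. The difference is that in our Gaussian examples this choice leaves the joint law of the errors unchanged.

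For independent runs, Nasr et al. [2] estimate $\mu$ from one threshold test. Koskela [10] combines many rejection regions through a union bound, and Kutta et al. [11] audit $f$-DP sequentially. In one run, Agrawal et al. [12] use the real-valued scores under a parametric Gaussian model. To our knowledge, none of these works determines the optimal local power over all independent $\mu$-GDP channels. Converting a fitted $\mu$ into an $(\varepsilon,\delta)$ lower bound raises a separate problem [10]. We consider only tests of the $f$-DP claim itself.

Our statistical tools are classical. Least favorable paths are standard [7], as is the link between ranks and semiparametric efficiency [13]. The constant in Theorem 4 is the efficient information of a two-sample normal transformation model, and such models are known to lead to Sturm–Liouville equations [14]. The additional step here is to write the efficient statistic as a *nonnegative* mixture of filters. This gives finite-sample validity over all independent private channels.

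## 4. Motivation & Method Overview

The assumption in [5] constrains the error bits, whereas the filter also uses the scores. Two bits suffice to show the difference.

Consider a channel that erases its bit with probability $1/4$ and reveals it with probability $1/4$. Otherwise it applies randomized response with error rate $1/4$. It announces which mode it used. Let $f$ be its trade-off function, so $p=1/4$. With two independent copies, the more confident guess is wrong with probability $\frac1{16}\cdot\frac12+\frac12\cdot\frac14=\frac5{32}$.

Now choose one of the two bits at random for randomized response, and reveal or erase the other by a fair coin. Each bit sees the same channel as before, and the mechanism is $f$-DP. The errors are still independent $\mathbf{Bernoulli}(1/4)$. Yet the more confident guess is wrong with probability only $\frac12\cdot\frac14=\frac4{32}$.

**Method overview.** We use three ideas.

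1. A mechanism can make the guesses above the cut better and those below it worse, without changing the total error rate. A rare alternative behavior restores the privacy guarantee.
2. For a perturbation of size $n^{-1/2}$, that alternative behavior is needed with probability only $O(n^{-1/2})$. An audit must then tolerate the perturbed channel as though it were private.
3. Independent channels cannot share such a choice, but they can relabel their scores. The least favorable relabeling gives both a lower bound and the weights of a matching audit.

## 5. Methodology

### 5.1. Audit Framework

We absorb the decoder into the mechanism. Its output is $Y\in(\mathbb R\setminus\{0\})^n$, with guess $\operatorname{sgn}Y_i$ and score $|Y_i|$. Put $X_i=B_iY_i$ and $E_i=\mathbf 1\{X_i<0\}$. Let $T_r$ count the errors among the $r$ highest scores, with ties broken by index.

**Definition 3** (Symmetric channel). For an atomless law $\sigma$ on $\mathbb R$, let $\mathcal M_\sigma(b)=(b_iX_i)_{i\le n}$ with $X_i$ i.i.d. from $\sigma$. Write $\check\sigma$ for the law of $-X$. The error rate of $\sigma$ is $\sigma(X<0)$, and its profile is $\delta_\sigma(\varepsilon)=\int(d\sigma-e^\varepsilon d\check\sigma)_+$.

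We call $\nu$ an *$f$-channel* if $\delta_\nu=\delta_f$ on $[0,\infty)$ and
$$\gamma(s)=\nu\big(X<0\bigm||X|=s\big)$$
is nonincreasing and at most $1/2$. In that case, with $S=|X|$,
$$\delta_f(\varepsilon)=\mathbb E\big(1-\gamma(S)-e^\varepsilon\gamma(S)\big)_+,\qquad p=\mathbb E\gamma(S).\tag{1}$$

Every symmetric $f$ has an $f$-channel in *quantile form*. Take $S$ uniform on $(0,1)$, and let $\gamma(u)$ be the Bayes error at quantile $u$ of the absolute privacy loss of a base pair, as in [5]. The first expectation in (1) then averages the two hockey-stick divergences of that pair, and both equal $\delta_f$.

For $G_\mu$ we can also take $\nu=\mathcal N(m,1)$, with $\gamma(s)=1/(1+e^{\mu s})$. Then $\mathcal M_\nu$ is the Gaussian mechanism with its optimal decoder.

**Definition 4** (Order-statistics audit [5]). Let $F_r$ be the c.d.f. of $T_r$ under $\mathcal M_\nu$, where $\nu$ is an $f$-channel. The audit $\mathrm{OS}_r$ rejects when $F_r(T_r)\le\alpha$.

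**Null classes.** We consider three classes of $f$-DP mechanisms.

- $\mathcal A_n(f)$ consists of those satisfying Assumption 1 of [5]: $\Pr[E_k=1\mid E_{-k}]\ge p$ for every $k$.
- $\mathcal A_n^=(f)\subseteq\mathcal A_n(f)$ consists of those whose errors are i.i.d. $\mathbf{Bernoulli}(p)$.
- $\mathcal I_n(f)$ consists of those that send each bit through its own independent $f$-DP channel and then apply any randomized decoder to all the outputs. This includes audits by $n$ independent runs.

### 5.2. Privacy Reduction

A *mixture* of finitely many channels $\sigma_j$ with weights $\lambda_j$ draws one index $j$ for the entire run and executes $\mathcal M_{\sigma_j}$.

**Lemma 1** (Mixtures. Proof in Appendix B.1). *Suppose $\sum_j\lambda_j\delta_{\sigma_j}\le\delta_f$ on $[0,\infty)$. If every $\sigma_j$ has error rate at least $p$, the mixture is in $\mathcal A_n(f)$. If every rate equals $p$, it is in $\mathcal A_n^=(f)$.*

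Define the released error mass $R_\sigma(\rho)=\sigma(X<-s)$, where $s\ge0$ satisfies $\sigma(|X|>s)=\rho$. It is 1-Lipschitz in $\rho$.

**Lemma 2** (Rejection. Proof in Appendix B.2). *Suppose $R_\sigma(r/n)\le R_\nu(r/n)-d$, where $d>0$ and $4e^{-nd^2/8}\le\alpha$. Then $\mathrm{OS}_r$ rejects $\mathcal M_\sigma$ with probability at least $1-4e^{-nd^2/8}$.*

### 5.3. Validity of Filtering

**Theorem 1** (Independent errors do not suffice. Proof in Appendix B.3). *Let $\mu>0$ and $\rho,\eta\in(0,1)$. There is a mixture of two channels, with channels and weights independent of $n$, such that:*

1. *it belongs to $\mathcal A_n^=(G_\mu)$ for every $n$;*
2. *each pair $(B_i,Y_i)$ has the same law as under the $\mu$-GDP Gaussian mechanism;*
3. *if $r/n\to\rho$, then $\mathrm{OS}_r$ rejects it with probability at least $1-\eta-e^{-\Omega(n)}$.*

For general $f$, let $\gamma_{\min}$ be the essential infimum of $\gamma(S)$. Let $a_f=\Pr[\gamma(S)=\gamma_{\min}]$ be the probability that the absolute privacy loss takes its largest possible value.

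**Theorem 2** (Dichotomy. Proof in Appendix B.4). *Let $r/n\to\rho\in(0,1]$. Let $\alpha_n$ be the supremum over $\mathcal A_n(f)$ of the probability that $\mathrm{OS}_r$ rejects.*

1. *If $\rho<a_f$ or $n-r=o(\sqrt n)$, then $\limsup\alpha_n\le\alpha$.*
2. *If $\rho>a_f$ and $(n-r)/\sqrt n\to\infty$, then $\alpha_n\to1$.*

**Discussion.** Both valid regimes reduce to earlier audits. When $\rho<a_f$, the reference law approaches the binomial law of the pure-DP audit in [3]. When $n-r=o(\sqrt n)$, the audit is asymptotically the count of all errors.

### 5.4. Lower Bound under the Assumption

One might hope to correct the p-value and keep part of the gain, or to use the scores in another way. The next theorem rules out both at the $n^{-1/2}$ scale.

**Theorem 3** (Releasing all guesses is optimal. Proof in Appendix B.5). *Suppose $\delta_f(\varepsilon)>0$ for every finite $\varepsilon\ge0$. Let $(\nu_t)$ be a path of symmetric channels from an $f$-channel $\nu$, with tangent $g$ satisfying $\dot p:=\mathbb E[g(X)\mathbf 1\{X<0\}]\le0$. Let $\sqrt n\,t_n\to\theta\in[0,\infty)$. Every audit that is asymptotically valid on $\mathcal A_n(f)$ satisfies*
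$$\limsup_n\Pr[\text{reject }\mathcal M_{\nu_{t_n}}]\le\Phi\Big(\frac{\theta\,|\dot p|}{\sqrt{p(1-p)}}-z\Big).\tag{2}$$
*The audit $\mathrm{OS}_n$ is valid on $\mathcal A_n(f)$ for every $n$ and attains this bound.*

*For $f=G_\mu$ and $\nu=\mathcal N(m,1)$, bound (2) needs asymptotic validity only on $\mathcal A_n^=(G_\mu)$. The optimal efficiency for either class is*
$$J_0=\frac{\varphi(m)^2}{\Phi(m)\Phi(-m)} .$$

**Proof sketch.** Split $g$ into a function of the error bit and a remainder that preserves the error rate. A private mixture reproduces the remainder, up to an arbitrarily small truncation, in all but an $O(n^{-1/2})$ fraction of runs. Only the first part can serve as evidence.

### 5.5. Optimal Audit for Independent Channels

For $c_j\ge0$, put $W=\sum_{j=1}^kc_jT_{r_j}$. The *weighted audit* rejects when $F_W(W)\le\alpha$, where $F_W$ is the c.d.f. of $W$ under $\mathcal M_\nu$. The next lemma extends the posterior argument of [5] to these statistics.

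**Lemma 3** (Weighted dominance. Proof in Appendix B.6). *Every weighted audit is valid on $\mathcal I_n(f)$, for every $n$.*

For $X\sim\mathcal N(m,1)$, define
$$J_*=\inf_v\ \mathbb E\big[(1+v(X))^2+v'(X)^2\big],\tag{3}$$
where $v$ ranges over smooth, odd, compactly supported functions.

**Theorem 4** (Optimal efficiency. Proof in Appendix B.7). *Let $\mu>0$.*

1. *Every audit that is asymptotically valid on $\mathcal I_n(G_\mu)$ has efficiency at most $J_*$.*
2. *For every $\eta>0$, some weighted audit with fixed weights and $r_j=\lceil\rho_jn\rceil$ has efficiency at least $J_*-\eta$.*
3. *For $s\ge0$ and $r=\lceil n\Pr[|X|>s]\rceil$, the efficiency of $\mathrm{OS}_r$ is*
$$J(s)=\frac{4\varphi(s-m)^2}{\Phi(m-s)+e^{2\mu s}\Phi(-m-s)-\big(\Phi(m-s)-e^{\mu s}\Phi(-m-s)\big)^2}.\tag{4}$$
*Its maximum is attained, and $J_0=J(0)<\max_sJ(s)<J_*$.*
4. *$1-m^2(1+m^2)\le J_*\le2/(2+m^2)$.*

**Intuition.** The best test in the parametric Gaussian model has efficiency 1. Part 4 shows that no audit valid for all independent $\mu$-GDP channels can match it, because larger scores may come from a harmless relabeling $x\mapsto x-tv(x)$. The optimal audit charges an error at Gaussian score $s$ the weight $s-mv_*(s)$, where $v_*$ solves the variational problem (3).

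## 6. Evaluation

This section evaluates the formulas above. It reports no simulations.

**Validity at $r=n/5$.** This is the default in [5]. The Gaussian and symmetrized subsampled Gaussian curves have $a_f=0$. Randomized response with $0<\delta<1$ has $a_f=\delta$. By Theorem 2, the worst-case false-alarm probability on $\mathcal A_n(f)$ tends to one for both Gaussian curves, and for randomized response when $0<\delta<1/5$. The Laplace curve with shift $\mu$ has $a_f=(1+e^{-\mu})/2$, so that audit is asymptotically valid.

The synthetic mechanisms tested in [5] act independently on each bit, so Lemma 3 covers those particular experiments. What fails is the guarantee for a mechanism known only to satisfy the assumption.

**Efficiency for independent channels.** Theorem 4 gives the following rounded values.

| Audit | $\mu\to0$ | $\mu=1$ | $\mu=2$ |
|---|---|---|---|
| $r=n/5$ | 0.62 | 0.41 | 0.08 |
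| $r=n$ | 0.64 | 0.58 | 0.44 |
| Upper bound on $J_*$ | 1 | 0.89 | 0.67 |

As $\mu\to0$, we have $J_*\to1$ and $J(s)\to2\varphi(s)^2/\Phi(-s)$. The latter peaks near $0.81$ at $r/n\approx0.54$, which is Kelley's rule of keeping 27% in each tail [15]. The choice $r=n/5$ needs about 1.6 times as many canaries as the optimum in this limit, and more than five times as many at $\mu=2$.

## 7. Conclusion

The value of filtering depends on what is assumed to be independent. For the Gaussian mechanism, even exactly independent errors support no more than the efficiency $J_0$ of counting them all. Independent channels support the larger efficiency $J_*$, which weighted order statistics approach and no single filter reaches.

These optimality results are asymptotic and keep the canary design fixed. Theorem 2 does not treat $r=o(n)$ or the boundary cases $\rho=a_f$ and $n-r=\Theta(\sqrt n)$. Theorem 3 does not cover claims that imply pure DP.

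## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[2] M. Nasr et al. Tight auditing of differentially private machine learning. USENIX Security, 2023.

[3] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023.

[4] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. ICML, 2025.

[5] Z. Xiang, T. Wang, H. Xiao, Y. Tian, D. Wang. Tight privacy audit in one run. arXiv:2509.08704, revised version containing Assumption 1.

[6] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

[7] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[8] Z. Xiang, T. Wang, D. Wang. Privacy audit as bits transmission: (Im)possibilities for audit by one run. USENIX Security, 2025.

[9] A. Keinan, M. Shenfeld, K. Ligett. How well can differential privacy be audited in one run? NeurIPS, 2025.

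[10] A. Koskela. $f$-differential privacy auditing without distributional assumptions. arXiv:2612.15603.

[11] T. Kutta, M. Dunsche, Y. Wei, V. Zikas. Sequential auditing for $f$-differential privacy. arXiv:2602.06518.

[12] A. Agrawal, Y. Wei, J. Singh, M. Magdon-Ismail, V. Zikas. Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733.

[13] M. Hallin, B. Werker. Semi-parametric efficiency, distribution-freeness and invariance. Bernoulli, 2003.

[14] P. Bickel, C. Klaassen, Y. Ritov, J. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

[15] T. Kelley. The selection of upper and lower groups for the validation of test items. Journal of Educational Psychology, 1939.

## Appendix A. Audit Implementation

To test $\mu$-GDP on independent channels, fix a grid $s_j=j\Delta$, $1\le j\le k$, before seeing the data. Set
$$r_j=\lceil n\Pr[|X|>s_j]\rceil,\qquad c_j=1-mv_*'(s_j),$$
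where $v_*$ is the minimizer in Appendix B.7 and solves equation (5). Compute $W=\sum_jc_jT_{r_j}$ and reject when $F_W(W)\le\alpha$.

The efficiency approaches $J_*$ when the grid is long enough and then fine enough. Validity needs only $c_j\ge0$, so an approximate solution for $v_*$ that keeps the weights nonnegative affects power alone.

## Appendix B. Proofs

### B.1. Proof of Lemma 1

Given the index $j$, the outputs on adjacent inputs $b,b'$ are product laws differing in one factor, which is $\sigma_j$ in one and $\check\sigma_j$ in the other. Hence every event $A$ satisfies
$$\Pr\nolimits_b[A\mid j]-e^\varepsilon\Pr\nolimits_{b'}[A\mid j]\le\delta_{\sigma_j}(\varepsilon).$$
Averaging over $j$ and applying Fact 1 gives $f$-DP.

Given $j$, the errors are i.i.d. Thus $\Pr[E_k=1\mid E_{-k}]$ is a posterior average of the error rates. If all rates equal $p$, the error vector has law $\mathbf{Bernoulli}(p)^n$ for every $j$. ∎

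### B.2. Proof of Lemma 2

For any channel $\sigma$, choose $s$ with $\sigma(|X|>s)=r/n$, and let $N=\#\{i:|X_i|>s\}$. These $N$ indices and the released indices form nested sets, so
$$\big|T_r-\#\{i:X_i<-s\}\big|\le|N-r| .$$
Hoeffding's inequality, applied to the two binomial counts, gives
$$\Pr\big[|T_r-nR_\sigma(r/n)|\ge nd/2\big]\le4e^{-nd^2/8}.$$
Put $c=n(R_\nu(r/n)-d/2)$. Applied to $\nu$, the bound gives $F_r(c)\le\alpha$. Applied to $\sigma$, it gives $\Pr[T_r>c]\le4e^{-nd^2/8}$. ∎

### B.3. Proof of Theorem 1

Let $\nu=\mathcal N(m,1)$. Choose $s$ with $\Pr[S>s]=\rho$, and put $I=\mathbf 1\{S>s\}$. Since $\gamma$ is strictly decreasing, the bounded functions $1,\gamma,I,\gamma I$ of $S$ are linearly independent in $L^2$.

Take the component of $-\gamma I$ orthogonal to the first three functions and rescale it. This gives a function $u$ with
$$|u|\le1,\qquad\mathbb Eu=\mathbb E[u\gamma]=\mathbb E[uI]=0,\qquad\mathbb E[u\gamma I]<0 .$$
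Mix the channels
$$d\sigma_1=\big(1+\eta u(|x|)\big)d\nu,\qquad d\sigma_2=\big(1-(1-\eta)u(|x|)\big)d\nu$$
with weights $1-\eta$ and $\eta$. Both are probability laws with error rate $p$. Their weighted average is $\nu$, which proves part 2.

The density factors are even, so both channels have conditional error function $\gamma$. By the formula in (1), their profiles average to exactly $\delta_f$. Lemma 1 gives part 1.

Finally, $\sigma_1(S>s)=\rho$, so
$$R_{\sigma_1}(\rho)=R_\nu(\rho)+\eta\,\mathbb E[u\gamma I]<R_\nu(\rho).$$
A constant gap persists at $r/n$ for large $n$. Lemma 2, applied to the first component, gives part 3. ∎

### B.4. Proof of Theorem 2

Use the quantile form of $\nu$. Write the rejection region as $\{T_r\le c_n\}$, where $F_r(c_n)\le\alpha$.

**Part 1, $\rho<a_f$.** If $\gamma_{\min}>0$, equation (1) shows that $f$-DP implies pure DP with $e^\varepsilon=(1-\gamma_{\min})/\gamma_{\min}$. Given $Y$ and any of the other bits, each guess is therefore wrong with probability at least $\gamma_{\min}$. As in [3], $T_r$ stochastically dominates $\mathbf{Binomial}(r,\gamma_{\min})$. This also holds trivially when $\gamma_{\min}=0$.

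Under $\mathcal M_\nu$, all released scores have $\gamma=\gamma_{\min}$ with probability tending to one. So $F_r$ is uniformly within $o(1)$ of that binomial c.d.f., and $\alpha_n\le\alpha+o(1)$.

**Part 1, $n-r=o(\sqrt n)$.** On $\mathcal A_n(f)$, averaging gives $\Pr[E_k=1\mid E_{<k}]\ge p$. Thus $T_n$ stochastically dominates $Z\sim\mathbf{Binomial}(n,p)$. We always have $T_n-(n-r)\le T_r\le T_n$, and $T_n$ has the law of $Z$ under $\mathcal M_\nu$. Hence
$$\alpha_n\le\Pr[Z\le c_n+n-r]\le\Pr[Z\le c_n]+O\Big(\frac{n-r}{\sqrt n}\Big)\le F_r(c_n)+o(1).$$

**Part 2.** Fix $\rho'\in(a_f,\rho)$. Since $\gamma(1-\rho')>\gamma_{\min}$, we can choose $\kappa>0$ such that
$$\gamma_\kappa:=\frac1\kappa\int_{1-\kappa}^1\gamma\quad\text{satisfies}\quad d_0:=\gamma(1-\rho')-\gamma_\kappa>0 .$$
Fix $x_0\in(0,\rho-\rho')$ and put $x=\min\{x_0,1-r/n\}$. For large $n$, define $\sigma$ by drawing $U$ uniformly from $(0,1)$ and using the following table.

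| Range | Score | Error probability |
|---|---|---|
| $U\le x$ | $U$ | $1-\gamma_\kappa$ |
| $x<U\le2x$ | $1+U$ | $\gamma_\kappa$ |
| $U>2x$ | $U$ | $\gamma(U)$ |

The first two rows have average error $1/2$, so the error rate of $\sigma$ is at least $p$. By (1) and convexity, $\kappa(1-\gamma_\kappa-e^\varepsilon\gamma_\kappa)_+\le\delta_f(\varepsilon)$. Therefore $\delta_\sigma\le(1+2x_0/\kappa)\delta_f$.

Give $\sigma$ weight $(1+2x_0/\kappa)^{-1}$. Give the remaining weight to the uniform law on $(-1,1)$, which has profile zero and error rate $1/2$. By Lemma 1, this mixture is in $\mathcal A_n(f)$.

Since $2x\le1-r/n+x$, the top $r/n$ mass of $\sigma$ consists of the second row and the range $U>1-r/n+x$. For large $n$ we also have $1-r/n+x\le1-\rho'$, so
$$R_\nu(r/n)-R_\sigma(r/n)=\int_{1-r/n}^{1-r/n+x}\gamma\;-\;x\gamma_\kappa\ \ge\ xd_0 .$$
As $nx^2\to\infty$, Lemma 2 gives $\liminf\alpha_n\ge(1+2x_0/\kappa)^{-1}$. Let $x_0\downarrow0$. ∎

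### B.5. Proof of Theorem 3

Validity of $\mathrm{OS}_n$ follows from the binomial domination in B.4. Its power is given by Fact 2(a) with $\psi=-\mathbf 1\{x<0\}$. For the Gaussian path, $p=\Phi(-m)$ and $\dot p=-\varphi(m)$. It remains to prove (2).

**Reduction.** Let $\Omega_K$ be symmetric sets increasing to a set of full measure, chosen below. Let $g_K$ be $g$ clipped to $[-K,K]$. For large $K$, define
$$w_K=\mathbf 1_{\Omega_K}\big(g_K-\mathbb E[g_K\mid\operatorname{sgn}X,\ X\in\Omega_K]\big).$$
This function is bounded and integrates to zero over each half-line. Also, $w_K\to g-\mathbb E[g\mid\operatorname{sgn}X]$ in $L^2$. Consequently,
$$\|g-w_K\|^2\to\frac{\dot p^2}p+\frac{\dot p^2}{1-p}=\frac{\dot p^2}{p(1-p)} .$$

Fix $K$. For small $t$, the channel $d\sigma_t=(1+tw_K)\,d\nu$ has error rate $p$, and this path has tangent $w_K$. We show below that the null class contains a mixture giving $\sigma_t$ weight $1-O(t)$, with constants depending on $K$.

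An asymptotically valid audit then has asymptotic level $\alpha$ on $\mathcal M_{\sigma_{t_n}}$. Under any symmetric channel, $B$ is independent of $X$, so the audit is a randomized test of $X$. Fact 2(b) bounds its limsup power by $\Phi(\theta\|g-w_K\|-z)$. Letting $K\to\infty$ gives (2).

**The mixture for $\mathcal A_n(f)$.** Take
$$\Omega_K=\{x:\gamma(|x|)\ge1/K\ \text{ or }\ \gamma(|x|)=0\},$$
and suppose $c:=t\|w_K\|_\infty\le1/2$.

First let $e^\varepsilon\ge3K$. Where $\gamma\ge1/K$, we have $d\sigma_t\le3K\,d\check\sigma_t$, so this region contributes nothing to the profile. The region $0<\gamma<1/K$ is unchanged. The contribution of the region $\gamma=0$ grows by a factor of at most $1+c$. Thus $\delta_{\sigma_t}(\varepsilon)\le(1+c)\delta_f(\varepsilon)$.

If instead $e^\varepsilon\le3K$, then
$$\delta_{\sigma_t}(\varepsilon)\le\delta_f(\varepsilon)+c(1+3K)\le\Big(1+\frac{c(1+3K)}{\delta_f(\ln 3K)}\Big)\delta_f(\varepsilon).$$

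Hence $\delta_{\sigma_t}\le(1+Ct)\delta_f$ on $[0,\infty)$ for a constant $C$. Give $\sigma_t$ weight $(1+Ct)^{-1}$ and the uniform law on $(-1,1)$ the rest. Lemma 1 applies.

**The mixture for $\mathcal A_n^=(G_\mu)$.** Take $\Omega_K=\{1/K\le|x|\le K\}$, $\varepsilon_1=\mu/(2K)$ and $\varepsilon_2=2\mu K$. Here $\ln(d\nu/d\check\nu)=\mu x$. For small $t$, the function $\ln(d\sigma_t/d\check\sigma_t)$ lies in $(\varepsilon_1,\varepsilon_2)$ on the positive half of $\Omega_K$ and is negative on the other half.

For $\varepsilon\ge0$ outside $(\varepsilon_1,\varepsilon_2)$, the set maximizing $\sigma_t(A)-e^\varepsilon\check\sigma_t(A)$ is therefore still $A=\{\mu x>\varepsilon\}$. Each of $A$ and $-A$ contains all or none of each half of $\Omega_K$. Since $w_K$ integrates to zero over each half, $\delta_{\sigma_t}(\varepsilon)=\delta_f(\varepsilon)$. On $[\varepsilon_1,\varepsilon_2]$ we have $\delta_{\sigma_t}\le\delta_f+Ct$ for a constant $C$.

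Let $\zeta$ be a channel with error rate $p$ whose score is independent of its sign. Its profile is $\delta_\zeta(\varepsilon)=(1-p-e^\varepsilon p)_+$. This is at most $\delta_f(\varepsilon)$, as the test set $\{x>0\}$ shows. The inequality is strict for $\varepsilon>0$, because neither that set nor the empty set is optimal. By continuity, $\delta_f-\delta_\zeta\ge c_0>0$ on $[\varepsilon_1,\varepsilon_2]$.

Give $\zeta$ weight $Ct/c_0$ and $\sigma_t$ the rest. The average profile is at most $\delta_f$ everywhere, and both error rates equal $p$. Lemma 1 applies. ∎

### B.6. Proof of Lemma 3

By Blackwell's theorem, every mechanism in $\mathcal I_n(f)$ is a randomized post-processing of $Y^\circ=\mathcal M_\nu(B)$. Condition on $Y^\circ$ and the post-processing randomness. The bits are then independent, and the guesses and ranks are fixed. The errors are independent, with probabilities $\gamma_i$ or $1-\gamma_i$, where $\gamma_i=\gamma(|Y_i^\circ|)\le1/2$.

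The statistic $W$ is a sum of the errors with nonnegative weights that are nondecreasing in the score rank. Lowering each error probability to $\gamma_i$ makes $W$ stochastically smaller.

Now suppose that, in some pair, the larger error probability has the larger weight. Exchange the two weights. Nothing changes when both guesses or neither are wrong. Given exactly one error, it now receives the larger weight less often. So $W$ again becomes stochastically smaller.

Finitely many exchanges produce the conditional law of $W$ under $\mathcal M_\nu$. Averaging gives $\Pr[W\le c]\le F_W(c)$ for every $c$, which proves validity. ∎

### B.7. Proof of Theorem 4

Write $\nu(x)=\varphi(x-m)$ and $g(x)=x-m$. Define
$$Du=(x-m)u-u'=-(u\nu)'/\nu .$$
For $u$ smooth and constant outside a compact set, Gaussian integration by parts gives
$$\mathbb E\,Du=0,\qquad\|Du\|^2=\mathbb E[u^2+u'^2].$$
Note that $D1=g$.

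**Step 1: the lower bound.** Let $v$ be smooth, odd and compactly supported. For small $t$, the map $y\mapsto y-tv(y)$ is an odd increasing diffeomorphism. Apply it to each output of the Gaussian mechanism. The result is in $\mathcal I_n(G_\mu)$ and equals $\mathcal M_{\sigma_t}$, where $\sigma_t$ is the law of $X-tv(X)$.

This path is a smooth perturbation of a positive density on a compact set. Its tangent is $(v\nu)'/\nu=-Dv$. Fact 2(b) bounds the efficiency by
$$\|g+Dv\|^2=\mathbb E[(1+v)^2+v'^2].$$
Taking the infimum proves part 1.

**Step 2: the minimizer.** Put $\tau(x)=\tanh(mx)$ and $\omega=(\nu+\check\nu)/2$. Then
$$\nu=(1+\tau)\omega,\qquad\omega'/\omega=-x+m\tau,\qquad\gamma(s)=(1-\tau(s))/2 .$$
Let $H$ be the Hilbert space of odd, locally absolutely continuous $v$ with $\int(v^2+v'^2)\omega<\infty$. The functions allowed in (3) are dense in $H$, by cutoff and mollification. On $H$ the objective is
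$$Q(v)=1+2\int v\tau\omega+\int(v^2+v'^2)\omega .$$

By the Riesz representation theorem, $Q$ has a unique minimizer $v_*$. It satisfies $\int(v_*\xi+v_*'\xi'+\tau\xi)\omega=0$ for odd test functions $\xi$. The same equation holds for even $\xi$ by parity. Thus
$$(\omega v_*')'=\omega\,(v_*+\tau)\tag{5}$$
in the weak sense, and so $v_*$ is smooth.

For odd $v$, both $v^2$ and $v'^2$ are even. Hence $D$ extends to an isometry from $H$ into $L^2(\nu)$, given by the same formula. Set $h=D(1+v_*)$. Then $\mathbb Eh=0$ and $\|h\|^2=J_*$. Minimality gives $h\perp Dv_*$, so
$$\langle h,g\rangle=J_* .\tag{6}$$

**Step 3: the minimizer is nonincreasing.** Let $q=\omega v_*'$. By (5), $q'$ is integrable, so $q$ has limits at $\pm\infty$. Both limits are zero, because $\int q^2/\omega<\infty$.

Suppose $q>0$ somewhere, and take a maximal interval on which it is positive. Then $q$ tends to zero at both ends of the interval. On the interval, $v_*+\tau$ is strictly increasing. By (5), $q$ first decreases and then increases, with either phase possibly empty. This forces $q\le0$ there, a contradiction. Hence $v_*'\le0$.

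**Step 4: the efficient statistic is a mixture of filters.** Equation (5) reads $v_*''=v_*+\tau+(x-m\tau)v_*'$. Therefore
$$h'=1+v_*+(x-m)v_*'-v_*''=(1-\tau)(1-mv_*')>0 .$$
Define
$$\psi_s(x)=\mathbf 1\{|x|>s\}\big(\gamma(s)-\mathbf 1\{x<0\}\big).$$
Integrating $h'$ on each half-line, and using that $v_*'$ is even, gives
$$h(x)-h(0)=2\int_0^\infty\psi_s(x)\,\big(1-mv_*'(s)\big)\,ds .\tag{7}$$

Stopping the integral at $K$ replaces $x$ by its clipping to $[-K,K]$. Since $h$ is monotone, these truncations converge to $h-h(0)$ in $L^2(\nu)$ by dominated convergence. On $[0,K]$ the integrand is continuous in $s$ as an element of $L^2(\nu)$, so its Riemann sums converge. Thus $h-h(0)$ is an $L^2$ limit of finite sums $\sum_jc_j\psi_{s_j}$ with $c_j>0$.

**Step 5: linearizing a filter.** Fix $s\ge0$ and $r=\lceil n\Pr[|X|>s]\rceil$. We claim that, under $\mathcal M_\nu$,
$$T_r=r\gamma(s)-\sum_i\psi_s(X_i)+o_P(\sqrt n).\tag{8}$$
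This is exact when $s=0$.

For $s>0$, let $N=\#\{i:|X_i|>s\}$. The released set and this threshold set differ in $|r-N|=O_P(\sqrt n)$ indices. Their scores lie between $s$ and the $r$-th largest score, which tends to $s$ in probability. Given all scores, their error count has mean $|r-N|(\gamma(s)+o_P(1))$ and variance at most $|r-N|$. So
$$T_r=\#\{i:X_i<-s\}+(r-N)\gamma(s)+o_P(\sqrt n),$$
which is (8).

Since $\psi_s=\gamma(s)\big(\mathbf 1\{x>s\}-e^{\mu s}\mathbf 1\{x<-s\}\big)$ and $e^{\mu s}\nu(-s)=\nu(s)$, we have
$$\langle\psi_s,g\rangle=2\gamma(s)\varphi(s-m)>0 .$$
By (8) and Fact 2(a), the weighted audit corresponding to $\psi=\sum_jc_j\psi_{s_j}$ has efficiency
$$\langle\psi,g\rangle^2/\operatorname{Var}\psi .\tag{9}$$
By Step 4 and (6), this can be made arbitrarily close to $J_*^2/J_*=J_*$. This proves part 2.

**Step 6: a single filter.** Formula (9) with $\psi=\psi_s$ is (4). Let $V(s)$ be the denominator of (4). Then
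$$V(0)=4p(1-p),\qquad V'(0)=8mp(1-p)-2\varphi(m),$$
and so
$$(\ln J)'(0)=2m-\frac{V'(0)}{V(0)}=\frac{\varphi(m)}{2p(1-p)}>0 .$$
Because $\psi_s$ vanishes on $\{|x|\le s\}$, Cauchy–Schwarz gives
$$J(s)\le\frac{\mathbb E[g^2\mathbf 1\{|X|>s\}]}{\Pr[|X|\le s]}\to0\quad\text{as }s\to\infty .$$
The continuous function $J$ therefore attains its maximum at some $s>0$, and that maximum exceeds $J(0)$.

For an odd test function $\xi$,
$$\langle\psi_s,D\xi\rangle=\gamma(s)\big(\xi(s)\nu(s)+e^{\mu s}\xi(-s)\nu(-s)\big)=0 .$$
By density, $\langle\psi_s,g\rangle=\langle\psi_s,h\rangle$. Cauchy–Schwarz now gives $J(s)\le\|h\|^2=J_*$. Equality is impossible, because $h$ is strictly increasing while $\psi_s$ takes at most three values. This proves part 3.

**Step 7: explicit bounds.** Since $2v\tau+v^2\ge-\tau^2$ and $|\tau(x)|\le m|x|$,
$$Q(v)\ge1-\int\tau^2\omega\ge1-m^2(1+m^2).$$
The function $v(x)=-mx/(2+m^2)$ lies in $H$ and gives $Q(v)=2/(2+m^2)$. This proves part 4. ∎
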